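# The Price of Basis Averaging: A Fourth-Power Law for the Fixed Points of Federated Neural Composition

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Neural composition lets a client of width $p$ train $p^2$ of the $P^2$ coefficient blocks of a layer, together with a shared basis of rank $R$. In Heroes (Yan et al., 2023), the blocks are trained evenly, clients decompose their trained models, and the server averages the factors. We determine the worst-case quality of the best stable fixed point of this scheme. Our setting is one layer with quadratic loss and exact gradients, blocks with more than $R$ rows and columns, a warm-started least-squares decomposition, and an assignment that is chosen in advance and repeated in each round.

For **every** balanced assignment there is an almost rank-one target on which **every** stable fixed point achieves only an $O((p/P)^4)$ fraction of the optimal loss reduction. This order is tight for all $R$. For disjoint assignments, an explicit example attains the smallest Gauss–Legendre node, which is below 2% at quarter width. For $R=1$, equal update frequencies and vanishing steps, the bounds extend to time averages from almost every initial basis with fitted coefficients, also under truncated SVD. With equal frequencies and exact balance, a reweighting at the server makes all stable fixed points optimal.

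***Index Terms*—** Federated Learning, Neural Composition, Low-Rank Aggregation, Lower Bounds.

## I. Introduction

Edge devices in federated learning (FL) often cannot train the full model. Sub-model methods give each device a part of the parameters [3], [4]. Neural composition [2] instead writes each weight as the product of a shared basis and a coefficient whose size fits the device. Heroes [1] splits one global coefficient into blocks and balances their training. A client trains its composed model and decomposes the result. The server then averages the bases and, block by block, the coefficients.

The convergence bound of Heroes has an error floor, which [1] attributes to the blocks that a client does not receive. Later analyses of sub-model training have similar terms [5], [7]. One might therefore expect the floor to disappear when omitted blocks do not affect the remaining gradients, or when the assignment is chosen well.

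However, there is a second source of error. A client's decomposition does not depend on the overall scale of its blocks. A client with negligible blocks thus moves the basis as strongly as a client with the dominant block. Balanced training gives the dominant block to only a fraction $\theta\approx p^2/P^2$ of the clients. This suggests that a fraction $\theta$ of that block is learned. We show that the worst case is of order $\theta^2$, even at the best stable fixed point.

One poor fixed point would say little, since another initialization might avoid it. *The difficulty is to construct a target with no good stable fixed point, however the assignments overlap.* Our contributions, in the setting of Section II, are as follows.

- For every balanced assignment and every rank, we construct a target on which all stable fixed points have efficiency $O(\theta^2)$ (Theorem 1). For an even number of disjoint assignments with equal frequencies, all fixed points can have efficiency below $\pi^2\theta^2$ (Theorem 2).
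- For rank one and equal frequencies, we transfer these bounds to small-step trajectories that start with fitted coefficients (Theorem 3).
- We show that the order $\theta^2$ is tight (Theorem 4). For equal frequencies and exact balance, we remove the loss without extra traffic (Proposition 2).

The example of Theorem 2 also shows that the convergence bound of [1] fails once this decomposition step is included.

## II. Background and Motivation

### A. Neural Composition

A layer is a product $VU$. The basis is $V\in\mathbb R^{d\times R}$, and the coefficient $U$ consists of $P^2$ blocks of size $R\times b$. We use the loss
$$F(X)=\tfrac12\|X-W\|^2$$
with a target $W$. Matrix norms are Frobenius norms, $^+$ is the pseudoinverse, and $\Pi_V=VV^+$.

Client $n\in\{1,\dots,K\}$ holds a nonempty set $S_n$ of blocks. Let $U_n$ and $W_n$ be the corresponding columns of $U$ and $W$. Each block keeps its own target on every client. Hence there is no data heterogeneity, no noise, and no gradient error from omitted blocks. A round has three phases.

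1. **Local training.** After $\tau_n$ gradient steps of size $\eta\in(0,1]$, client $n$ has
$$X_n=(1-\gamma_n)VU_n+\gamma_nW_n,\qquad \gamma_n=1-(1-\eta)^{\tau_n}.$$
2. **Decomposition.** The client uploads factors with $\bar V_n\bar U_n\approx X_n$.
3. **Global aggregation.** The new basis is $\frac1K\sum_n\bar V_n$. Each coefficient block is averaged over its holders.

A *fixed point* is a pair $(V,U)$ with $\operatorname{rank}V=R$ that a round reproduces. The *efficiency* of a basis is
$$\mathcal E(V)=\frac{\|\Pi_VW\|^2}{\max_{V'\in\mathbb R^{d\times R}}\|\Pi_{V'}W\|^2}.$$
If $F^*$ is the best loss at rank $R$, then $F(0)-F(VU)\le\mathcal E(V)\,(F(0)-F^*)$ for every $U$, with equality at $U=V^+W$.

### B. Balanced Training

Give client $n$ the weight $\mu_n=\gamma_n/\sum_l\gamma_l$. The *coverage* of a block is the total weight of its holders. Let $\theta$ be the largest coverage.

**Assumption 1. (*Balanced Assignment*)** The same pairs $(S_n,\tau_n)$ are used in every round, and every block has coverage at least $\theta/2$.

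**Assumption 2. (*Rank*)** We have $d,b\ge R+1$, and every $W_n$ has rank at least $R$.

Suppose that all clients have width $p$, all blocks receive equally many updates, and $\eta\tau_n\le1/6$ as in [1]. Then $\gamma_n/(\eta\tau_n)\in[11/12,1]$. So Assumption 1 holds with $\theta$ within a factor $12/11$ of $p^2/P^2$. If the frequencies are equal and $Kp^2=P^2$, the least-trained rule of [1], with ties broken by index, repeats one partition of the blocks in every round.

### C. The Decomposition Step

The decomposition routine is not specified in [1]. We first show that a substantial loss arises for a wide class of routines.

**Proposition 1.** Let the first row of $W$ be $(1,0,\dots,0)$. Consider a fixed point at which every $\bar U_n$ equals $U_n$ and has rank $R$, and $\bar V_n=X_n\bar U_n^+$. Then $(VU)_{11}\le\theta$. For disjoint $S_n$ under Assumption 2, these conditions hold at every fixed point if the clients upload best rank-$R$ approximations, however these are split into factors.

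*Proof.* Averaging $\bar V_n=(1-\gamma_n)V+\gamma_nW_nU_n^+$ gives
$$V=\sum_n\mu_nW_nU_n^+ .\tag{1}$$
Thus $(VU)_{11}=\sum_{n:1\in S_n}\mu_n(U_n^+U_n)_{11}\le\theta$, since $U_n^+U_n$ is an orthogonal projector.

For disjoint sets, a fixed point has $\bar U_n=U_n$. A best rank-$R$ approximation of rank below $R$ is exact. So $\operatorname{rank}U_n<R$ would give $\gamma_nW_n=(\bar V_n-(1-\gamma_n)V)U_n$, contrary to Assumption 2. Optimality of $\bar V_n$ now gives $\bar V_n=X_nU_n^+$. ∎

For the sharp results we use one sweep of alternating least squares, started from the received basis, as in PowerSGD [15].

**Assumption 3. (*Warm-Started Decomposition*)** The uploads are $\bar U_n=V^+X_n$ and $\bar V_n=X_n\bar U_n^+$.

Assumptions 1–3 apply from now on, unless stated otherwise.

## III. Analytical Framework

Put $C_n=W_nW_n^\top$ and define
$$\varphi(V)=\tfrac12\sum_n\mu_n\log\det(V^\top C_nV),\qquad \Phi(V)=2\varphi(V)-\log\det(V^\top V).$$
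The potential $\Phi$ depends only on the span of $V$. Rescaling any $C_n$ changes it by a constant. Critical points are always understood to have finite $\Phi$.

When all $\bar U_n$ have rank $R$, a round commutes with the reparametrization $(V,U)\mapsto(VM,M^{-1}U)$ for invertible $M$. We may then take $V$ orthonormal.

**Lemma 1.** A pair $(V,U)$ is a fixed point if and only if $U=V^+W$ and $V$ is a critical point of $\Phi$. In that case (1) holds.

*Proof.* A round moves each block of $U$ a positive fraction of the way to the corresponding block of $V^+W$. So $U$ is unchanged exactly when $U=V^+W$, and then $\bar U_n=U_n$.

The matrices $V^+\bar V_n=U_nU_n^+$ are orthogonal projectors. Their average is $I$ only if every $U_n$ has rank $R$, that is, only if $\Phi(V)$ is finite. In that case $V$ is unchanged exactly when (1) holds. For orthonormal $V$ we have $\nabla\Phi(V)=2(\sum_n\mu_nW_nU_n^+-V)$, which proves the claim. ∎

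We call a fixed point *stable* if the Hessian of $\Phi$ on the space of subspaces is negative semidefinite there. For equal frequencies, this definition excludes only linearly unstable points.

**Lemma 2.** Let all $\gamma_n$ equal $\gamma$. At a fixed point that is not stable, the Jacobian of a round has an eigenvalue greater than 1, for every $\gamma\in(0,1]$. If the Hessian is negative definite, the fixed point is locally attracting up to reparametrization for all small $\gamma$.

*Proof.* Write $U=Y^\top W+U_\perp$ with $U_\perp W^\top=0$. A round multiplies $U_\perp$ by $1-\gamma$. On the invariant set $U_\perp=0$, a round is
$$Y'=(1-\gamma)Y+\gamma(V^+)^\top,\qquad V'=V+\gamma(I-\Pi_V)\nabla\varphi(Y').$$
Linearize at an orthonormal fixed point, where $Y=V=\nabla\varphi(V)$. Let $a$ and $y$ be the components of the perturbations of $V$ and $Y$ orthogonal to $V$. Let $\mathcal B$ be the Hessian of $\varphi$ restricted to such components. Since $\nabla\varphi(VM)=VM^{-\top}$, we obtain
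$$y'=(1-\gamma)y+\gamma a,\qquad a'=(1-\gamma)a+\gamma\mathcal By'.$$
The remaining directions are reparametrizations or contract by $1-\gamma$.

The Hessian of $\Phi$ is $2(\mathcal B-I)$. An eigenvalue $\beta$ of $\mathcal B$ yields a $2\times2$ system with trace $2(1-\gamma)+\gamma^2\beta$ and determinant $(1-\gamma)^2$. This system has an eigenvalue above 1 if $\beta>1$. Both its eigenvalues lie inside the unit circle if $-(2-\gamma)^2/\gamma^2<\beta<1$. ∎

## IV. Lower Bound Analysis

Let $E_{11}$ be the matrix whose only nonzero entry is a 1 in position $(1,1)$. All our targets are arbitrarily close to $E_{11}$, so their optimal loss is arbitrarily small.

### A. Arbitrary Balanced Assignments

We give the blocks geometrically decreasing sizes, so that each client is governed by its first block. The critical-point equation then becomes a balance of forces from charges in the complex plane. The assignment dictates the masses of the charges, and we choose their positions. The next lemma places them so that every equilibrium is within $O(\theta)$ of the origin.

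**Lemma 3.** Suppose $r:=10^5\theta\le1/12$. Let $m_2,m_3,\ldots\in[0,\theta]$ be finitely many numbers with sum at least $1-\theta$. There are an index $J$ and points $\zeta_2,\dots,\zeta_J$ in the open upper half-plane such that $\sum_{j=2}^Jm_j\le1/2$ and
$$\theta+\sum_{j=2}^Jm_j\operatorname{Re}\frac{\xi}{\xi-\zeta_j}<\frac{\xi^2}{1+\xi^2}\qquad\text{for all real }|\xi|\ge12r.\tag{2}$$

*Proof.* We construct a continuous charge distribution and then discretize it.

*1) The distribution.* Let $\mathcal P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel, and define
$$w(x)=\frac12\mathcal P_1(x)-\frac{\sqrt r}{4}\int_r^1\frac{\mathcal P_y(x)}{\sqrt y}\,dy .$$
Since $\mathcal P_y\le\mathcal P_1/y$ for $y\le1$, we have $0<w\le\mathcal P_1/2$. The total mass is $M=\frac12-\frac12\sqrt r(1-\sqrt r)\in[\frac38,\frac12]$.

Using the principal square root, put
$$\psi(z)=z+ir+i\sqrt{-irz},\qquad k(z)=\frac{\xi}{\xi-\psi(z)}.$$
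On the closed upper half-plane, $\operatorname{Im}\psi\ge r$. So $k$ is bounded and continuous there, analytic inside, and tends to zero at infinity. Also $\psi(iy)=i(y+r+\sqrt{ry})$. Its modulus is at most $3y$ for $y\ge r$, and at least 1 for $y=1$. The Poisson formula therefore gives
$$\int \operatorname{Re}k\;w\,dx\le\frac{\xi^2}{2(1+\xi^2)}-\Delta(\xi),\qquad 
\Delta(\xi)=\frac{\sqrt r}4\int_r^1\frac{\xi^2}{\xi^2+9y^2}\frac{dy}{\sqrt y}\ge0.\tag{3}$$
For $12r\le|\xi|\le1$, restricting the last integral to $[|\xi|/12,|\xi|/3]$ gives
$$\Delta(\xi)\ge\frac{\sqrt{r|\xi|}}{8\sqrt3}\ge\frac{\sqrt{r|\xi|}}{14}.\tag{4}$$

*2) The variation of $k$.* For real $x$ and $s=\sqrt{r|x|/2}$,
$$\psi(x)=\operatorname{sgn}(x)(|x|+s)+i(r+s).$$
Thus $\psi(\mathbb R)$ is the graph $\{a+ih(a)\}$ of a 1-Lipschitz function $h$. From $r|a|=2s^2+rs\le2(r+s)^2$ we get $h(a)\ge\sqrt{r|a|/2}$. Moreover,
$$|\xi-a|+h(\xi)\le2|\xi-a|+h(a)\le\sqrt5\,|\xi-a-ih(a)|.$$
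Hence the total variation of $k$ on $\mathbb R$ is at most
$$5\sqrt2\,|\xi|\int\frac{da}{(|\xi-a|+h(\xi))^2}=\frac{10\sqrt2\,|\xi|}{h(\xi)}\le20\sqrt{|\xi|/r}.\tag{5}$$

*3) Discretization.* Let $M_j=m_2+\dots+m_j$, and let $J$ be the largest index with $M_J\le M-\theta$. Then $M_J>M-2\theta$. For $2\le j\le J$, define $x_j$ by $\int_{-\infty}^{x_j}w=M_j+\theta/2$, and put $\zeta_j=\psi(x_j)$.

The distribution functions of $w\,dx$ and $\sum_jm_j\delta_{x_j}$ differ by at most $2\theta$ everywhere. By integration by parts, (3) and (5), the left side of (2) is at most
$$\frac{\xi^2}{2(1+\xi^2)}-\Delta(\xi)+\theta+40\theta\sqrt{|\xi|/r}.\tag{6}$$
Each side of $x_j$ carries $w$-mass at least $\theta/2$. Since $w\le\mathcal P_1/2$, this forces $|x_j|\le1/(\pi\theta)$, and hence $|\zeta_j|\le1/\theta$. We now check three ranges.

- If $12r\le|\xi|\le1$, the last two terms of (6) sum to at most $41\cdot10^{-5}\sqrt{r|\xi|}$. By (4), this is less than $\Delta(\xi)$.
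- If $1\le|\xi|\le3/\theta$, they sum to at most $\theta+40\sqrt{3\cdot10^{-5}}<\frac14\le\frac{\xi^2}{2(1+\xi^2)}$.
- If $|\xi|\ge3/\theta$, then $|\xi/(\xi-\zeta_j)|\le3/2$. The left side of (2) is at most $\theta+3/4$, which is less than the right side. ∎

**Theorem 1.** There is an absolute constant $C$ with the following property. Fix any assignment satisfying Assumption 1, any $R\ge1$, any $d,b\ge R+1$ and any $\varepsilon>0$. There is a target satisfying Assumption 2, with $\|W-E_{11}\|\le\varepsilon$, for which every stable fixed point has
$$\mathcal E(V)\le C\theta^2 .$$
For $R=1$, the bound holds at every fixed point.

*Proof.* Take $C=3\cdot10^{12}$, which is not optimized. The claim is trivial unless $r=10^5\theta\le1/12$.

*1) The target.* Let $m_j$ be the total weight of the clients with $\min S_n=j$. Then $m_j\le\theta$, $m_1>0$ and $\sum_jm_j=1$. Take $J$ and $\zeta_2,\dots,\zeta_J$ from Lemma 3, and put $\zeta_1=i\kappa$ for a small $\kappa\in(0,1)$.

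Write $\nu=(\nu_1,\nu_2,\nu')\in\mathbb R^{R+1}$. For $j\le J$, define a positive definite matrix $A_j$ by
$$\nu^\top A_j\nu=|\nu_2-\zeta_j\nu_1|^2+\kappa\|\nu'\|^2 .$$
Set $Q_j=\kappa^2A_j^{-1}$ for $j\le J$, and $Q_j=I-e_1e_1^\top$ for $j>J$. Let block $j$ of $W$ be $\delta^{j-1}Q_j^{1/2}$, padded with zeros. Every block has rank at least $R$. Since $Q_1=\operatorname{diag}(1,\kappa^2,\kappa,\dots,\kappa)$, the target tends to $E_{11}$ as $\delta\to0$ and then $\kappa\to0$.

*2) The limiting potential.* By (1), the basis of a fixed point spans a hyperplane of $\mathbb R^{R+1}$. Let $\nu$ be its unit normal. For orthonormal $V$,
$$\det(V^\top C_nV)=\nu^\top\operatorname{adj}(C_n)\,\nu .\tag{7}$$
Up to constants, a client with $\min S_n>J$ contributes exactly $\mu_n\log\nu_1^2$ to $\Phi$. These clients have positive total weight. For a client with $\min S_n=j\le J$, we have $\delta^{-2(j-1)}C_n\to Q_j$. Its contribution, up to a constant, therefore converges in $C^2$ on the sphere to $\mu_n\log\nu^\top A_j\nu$.

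The gradient of $\log\nu_1^2$ blows up as $\nu_1\to0$, while the other gradients stay bounded. So, for fixed $\kappa$, the critical points stay uniformly away from $\nu_1=0$ as $\delta\to0$. Use the chart $\nu\propto(1,\xi,\chi)$. Every limit of critical points is a critical point of
$$\Phi_0=\sum_{j=1}^Jm_j\log D_j-\log N,$$
where
$$D_j=|\xi-\zeta_j|^2+\kappa\|\chi\|^2,\qquad N=1+\xi^2+\|\chi\|^2 .$$
Every limit of stable points also satisfies $\partial_\xi^2\Phi_0\le0$.

*3) Stable limits have $\chi=0$.* This step is vacuous for $R=1$. Choose $\kappa$ so small that $D_j\ge\kappa N$ everywhere for $2\le j\le J$. At a critical point with $\chi\ne0$,
$$\sum_{j=1}^J\frac{m_j\kappa}{D_j}=\frac1N .$$
The terms with $j\ge2$ sum to at most $1/(2N)$. Hence $D_1\le2\theta\kappa N\le\kappa N/2$. Since $D_1\ge\kappa(N-1)$, we get $N\le2$ and $D_1\le\kappa$.

The first two $\xi$-derivatives of $\Phi_0-m_1\log D_1$ are bounded by a constant $c_0$ that is independent of $\kappa$, because $\zeta_2,\dots,\zeta_J$ are not real. Criticality in $\xi$ gives $m_1|\partial_\xi\log D_1|\le c_0$. Therefore
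$$\partial_\xi^2\Phi_0\ge m_1\Big(\frac2{D_1}-(\partial_\xi\log D_1)^2\Big)-c_0\ge\frac{2m_1}\kappa-\frac{c_0^2}{m_1}-c_0>0$$
for small $\kappa$. So this point is not a limit of stable points.

*4) Conclusion.* At $\chi=0$,
$$\frac\xi2\,\partial_\xi\Phi_0=\frac{m_1\xi^2}{\xi^2+\kappa^2}+\sum_{j=2}^Jm_j\operatorname{Re}\frac{\xi}{\xi-\zeta_j}-\frac{\xi^2}{1+\xi^2}.$$
By (2), this is negative for $|\xi|\ge12r$. Every limit under consideration thus has $\|\Pi_Ve_1\|^2=1-\nu_1^2<144r^2$. Finally, $\mathcal E(V)\to\|\Pi_Ve_1\|^2$ uniformly in $V$ as $W\to E_{11}$. Choosing first $\kappa$ and then $\delta$ small gives $\mathcal E(V)\le288r^2\le C\theta^2$. ∎

### B. Disjoint Assignments

When the masses are equal, an algebraic construction gives a small constant. For even $K$, let $y_K$ be the smallest zero of the Legendre polynomial $\mathcal L$ of degree $K/2$ on $[0,1]$.

Bruns' inequality [20, Theorem 6.21.2] states that the largest zero $\cos\vartheta$ of the standard Legendre polynomial of degree $m$ has $\vartheta\le2\pi/(2m+1)$. Hence
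$$y_K\le\sin^2\frac{\pi}{K+1}<\frac{\pi^2}{K^2}.$$

**Theorem 2.** Let $K$ be even, let the sets $S_n$ partition the blocks, and let the frequencies be equal, so that $\theta=1/K$. For every $R\ge1$, $d,b\ge R+1$ and $\varepsilon>0$, there is a target satisfying Assumption 2, with $\|W-E_{11}\|\le\varepsilon$, for which every fixed point has
$$|\mathcal E(V)-y_K|\le\varepsilon.$$
There are exactly two fixed points up to reparametrization, and both have negative definite Hessian.

*Proof.* For small $\kappa>0$, define
$$g(y)=\Big(\frac{\mathcal L(y)}{y-y_K}\Big)^2+\kappa,\qquad x_0=\frac{\int_0^1y\,g(y)\,dy}{\int_0^1g(y)\,dy},\qquad f(x)=\int_0^x(x_0-y)g(y)\,dy .$$
The polynomial $\mathcal L$ is orthogonal to $\mathcal L(y)/(y-y_K)$, so $x_0\to y_K$ as $\kappa\to0$.

The polynomial $f$ has degree $K$, has simple zeros at 0 and 1, and is positive between them. Its only critical point is the nondegenerate maximum $x_0$. Write $f(x)=x(1-x)f_0(x)$. Then $f_0$ has degree $K-2$ and is positive on $[0,1]$. Therefore
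$$(\nu_1^2+\nu_2^2)^{K-2}f_0\Big(\frac{\nu_2^2}{\nu_1^2+\nu_2^2}\Big)$$
is a positive binary form of degree $2(K-2)$. It factors into positive definite quadratics $q_3,\dots,q_K$. Rescale them so that $q_n\ge\nu_1^2+\nu_2^2$, and define $A_n$ by $\nu^\top A_n\nu=q_n(\nu_1,\nu_2)+\|\nu'\|^2$.

Let client 1 hold block 1. On $\mathbb R^{R+1}$, take
$$C_1=\operatorname{diag}(1,0,\delta,\dots,\delta),\qquad C_2=\delta(I-e_1e_1^\top),\qquad C_n=\delta A_n^{-1}\quad(n\ge3).$$
Put $C_n^{1/2}$ in the first block of client $n$ and zeros elsewhere. Then $W\to E_{11}$ as $\delta\to0$. By (1) and (7), the fixed points correspond to the critical points on the sphere of
$$K\Phi=\log\nu_2^2+\log\nu_1^2+\sum_{n\ge3}\log\nu^\top A_n\nu+\text{const}.$$

The Lagrange equation for $\nu'$ is $\big(\sum_{n\ge3}1/\nu^\top A_n\nu\big)\nu'=K\nu'$. The sum is at most $K-2$, so $\nu'=0$. On this circle, $K\Phi=\log f(\nu_2^2)+\text{const}$. The critical points are thus given by $\nu_2^2=x_0$. They define two hyperplanes, each with $\|\Pi_Ve_1\|^2=x_0$.

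The second derivative along the circle is negative because $f''(x_0)<0$. In the $\nu'$ directions it is negative because $K-2<K$. In directions outside $\mathbb R^{R+1}$ it is negative because only $-\log\det V^\top V$ changes. Mixed terms vanish by reflection symmetry. Taking $\kappa$ and then $\delta$ small completes the proof. ∎

### C. From Fixed Points to Trajectories

An iteration might stay near the optimum without converging. We rule this out for rank one and small steps.

**Theorem 3.** Let $R=1$ and let all $\gamma_n$ equal $\gamma$. Let the clients use either Assumption 3, or the truncated SVD with a unit basis vector whose sign is aligned with the received basis. Start from a unit vector $v^0$ with $\Phi(v^0)>-\infty$ and from $u^0=(v^0)^\top W$. Then
$$\limsup_{\gamma\to0}\,\limsup_{H\to\infty}\frac1H\sum_{h<H}\mathcal E(v^h)\le\sup\{\mathcal E(v):v\text{ is a critical point of }\Phi\}.$$
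In particular, the upper bounds on efficiency in Theorems 1 and 2 hold for these averages.

*Proof.* *1) The limiting flow.* After each round, rescale the factors so that $\|v\|=1$. This changes no later model. First-order perturbation of the rank-one matrix $vu_n$ gives, for both routines,
$$v'=v+\gamma(I-vv^\top)\sum_n\mu_nW_nu_n^++O(\gamma^2),\qquad u'=u+\gamma(v^\top W-u)+O(\gamma^2).$$
The errors are uniform on compact sets where all $u_n\neq0$.

Define $y^0=v^0$ and $y'=y+\gamma(v-y)$. The difference $e=u-y^\top W$ satisfies $e'=(1-\gamma)e+O(\gamma^2)$, so it remains $O(\gamma)$ while the iterates stay in such a set. Thus $(v,y)$ follows an Euler scheme, with local error $O(\gamma^2)$, for
$$\dot v=(I-vv^\top)\nabla\varphi(y),\qquad\dot y=v-y .$$

*2) A Lyapunov function.* For $v^\top y>0$, let
$$\Lambda=\varphi(y)+\log v^\top y-\log\|y\|^2=\tfrac12\Phi(y)+\log\cos\angle(v,y).$$
Using $y^\top\nabla\varphi(y)=1$, we find
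$$\dot\Lambda=2\Big(\frac1{v^\top y}-\frac{v^\top y}{\|y\|^2}\Big)\ge0 .$$
If $\Lambda$ is constant over a time interval, then $y$ is parallel to $v$ throughout. Their common direction is then constant, so $v$ is critical. Let $\mathcal Z$ be the invariant set of such states.

By Sard's theorem, choose $\ell<\Phi(v^0)/2$ such that $2\ell$ is a regular value of $\Phi$. Put $c=\exp(\ell-\frac12\max\Phi)$ and
$$\mathcal K=\{(v,y):\Lambda\ge\ell,\ c/2\le\|y\|\le1\}.$$
This set is compact, and all $y^\top W_n$ are nonzero on it. On $\mathcal K$ we have $\frac{d}{dt}\|y\|=\cos\angle(v,y)-\|y\|\ge c-\|y\|$. So the flow preserves $\mathcal K$. After unit time, both $\Lambda>\ell$ and $\|y\|>c/2$ hold with a uniform margin.

*3) Counting epochs.* Group the rounds into epochs of length $\lceil1/\gamma\rceil$. By Grönwall's inequality, an epoch starting in $\mathcal K$ stays within $O(\gamma)$ of the flow. The recursion preserves $\|y\|\le1$ exactly. By induction, all epochs start in $\mathcal K$ when $\gamma$ is small.

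Fix a neighborhood of $\mathcal Z\cap\mathcal K$. By compactness, an epoch starting outside it raises $\Lambda$ by at least a positive constant. Any other epoch lowers $\Lambda$ by at most $O(\gamma)$. As $\Lambda$ is bounded on $\mathcal K$, epochs of the first kind have long-run frequency $O(\gamma)$. In the other epochs, $v$ stays close to a critical point. Let $\gamma\to0$ and then shrink the neighborhood. ∎

## V. Tightness and Algorithm Design

### A. Tightness of the Exponent

By Assumption 2, $\Phi$ is finite at almost every subspace. It attains its maximum, since $e^\Phi$ is continuous on a compact space. Let $V$ be an orthonormal maximizer, and put $U=V^\top W$ and $\Gamma_n=U_nU_n^\top$.

For $x\perp V$, write $x^\top W_n=g_n(x)^\top U_n+z_n(x)$ with $z_n(x)U_n^\top=0$. Both $g_n$ and $z_n$ are linear in $x$. For a unit vector $a\in\mathbb R^R$, put
$$\omega_n(x,a)=(a^\top g_n(x))^2+\|z_n(x)\|^2\,a^\top\Gamma_n^{-1}a .$$

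**Lemma 4.** Let $x_1,\dots,x_\rho\perp V$ be orthonormal, and let $\bar\omega_n=\frac1\rho\sum_k\omega_n(x_k,a)$. For every $\lambda>0$, the clients with $\bar\omega_n>\lambda^2$ have total weight at most $4.5/\lambda$.

*Proof.* Fix a unit vector $x\perp V$, and write $\beta_n=a^\top g_n(x)$ and $\omega_n=\omega_n(x,a)$. Replace $V$ by $V+txa^\top$. By the matrix determinant lemma, $\det(V^\top C_nV)$ is multiplied by
$$1+2\beta_nt+\omega_nt^2=|1+c_nt|^2,\qquad c_n=\beta_n-i\sqrt{\omega_n-\beta_n^2}.$$
Maximality gives $\sum_n\mu_n\log|1+c_nt|^2\le\log|1-it|^2$ for all real $t$. None of these linear polynomials has a zero in the open upper half-plane. Integration against $\mathcal P_s(t)$ therefore evaluates each logarithm at $t=is$. Since $|1+ic_ns|^2\ge1+s^2\omega_n$,
$$\sum_n\mu_n\log(1+s^2\omega_n(x,a))\le2\log(1+s)\le2s.\tag{8}$$

Now take $x=\rho^{-1/2}\sum_k\pm x_k$ with independent uniform signs. As $\omega_n$ is a positive semidefinite form in $x$, we have $\mathbb E\omega_n=\bar\omega_n$ and $\mathbb E\omega_n^2\le3\bar\omega_n^2$. The function $\omega\mapsto\log(1+s^2\omega)/\omega$ is convex and decreasing. Jensen's inequality under the law reweighted by $\omega_n/\bar\omega_n$ gives
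$$\mathbb E\log(1+s^2\omega_n)\ge\tfrac13\log(1+3s^2\bar\omega_n),$$
which also holds when $\bar\omega_n=0$. Average (8) and take $s=1/\lambda$. The weight in question is at most $6/(\lambda\log4)\le4.5/\lambda$. ∎

**Theorem 4.** Under Assumptions 1–3, every maximizer of $\Phi$ gives a stable fixed point with
$$\mathcal E(V)\ge\theta^2/12000.$$

*Proof.* A maximizer gives a stable fixed point by Lemma 1. Let the columns $x_1,\dots,x_\rho$ of $T$ extend $V$ to an orthonormal basis of the span of $V$ and an optimal basis. Then $\rho\le R$, and the denominator of $\mathcal E$ is at most $\|U\|^2+\|T^\top W\|^2$. We may assume $\rho\ge1$. Put $\lambda=36/\theta$.

Choose a unit vector $a$ with $\|a^\top U\|^2\le\|U\|^2/R$. Let $\mathcal G$ be the set of clients with $\bar\omega_n\le\lambda^2$. By Lemma 4, its complement has weight at most $\theta/8$. Let $Z_n$ have rows $z_n(x_k)$. For $n\in\mathcal G$,
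$$\|Z_n\|^2\le\frac{R\lambda^2}{a^\top\Gamma_n^{-1}a}\le R\lambda^2\,a^\top\Gamma_na .$$
Since every coverage is at most $\theta$,
$$\sum_{n\in\mathcal G}\mu_n\|Z_n\|^2\le R\lambda^2\theta\|a^\top U\|^2\le\lambda^2\theta\|U\|^2.\tag{9}$$

Consider a column $w$ of $W$ with $T^\top w\ne0$. Put $u=V^\top w$ and $x=TT^\top w/\|T^\top w\|$. Every holder $n$ of this column satisfies
$$\|T^\top w\|=x^\top w\le|g_n(x)^\top u|+\|Z_{n,w}\|,$$
where $Z_{n,w}$ is the corresponding column of $Z_n$. Apply Lemma 4 to the single vector $x$ and the direction of $u$. It shows that $|g_n(x)^\top u|\le\lambda\|u\|$ outside a set of weight at most $\theta/8$. Thus holders in $\mathcal G$ of total weight at least $\theta/4$ satisfy
$$(\|T^\top w\|-\lambda\|u\|)_+\le\|Z_{n,w}\|.$$
Square this inequality, weight it by $\mu_n$, and sum over these holders and all columns. By (9),
$$\sum_w(\|T^\top w\|-\lambda\|u\|)_+^2\le4\lambda^2\|U\|^2 .$$
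The triangle inequality gives $\|T^\top W\|\le3\lambda\|U\|$. Hence $\mathcal E(V)\ge(1+108^2/\theta^2)^{-1}\ge\theta^2/12000$. ∎

Combining Theorems 1 and 4, for every balanced assignment and every rank,
$$\inf_W\ \sup_{\text{stable fixed points}}\mathcal E(V)=\Theta(\theta^2),$$
where $W$ ranges over targets satisfying Assumption 2. The constants are absolute. So optimizing the blocks and frequencies within Assumption 1 improves this quantity by at most a constant factor.

### B. A Corrected Aggregation Rule

Replace the plain average of the bases by a Gram-weighted average, of the kind used in model merging [14]:
$$V'=\Big(\sum_n\bar V_n\bar U_n\bar U_n^\top\Big)\Big(\sum_n\bar U_n\bar U_n^\top\Big)^{+}.\tag{10}$$
The server already receives everything needed to compute (10).

**Proposition 2.** Suppose the frequencies are equal and all blocks have the same coverage. A round with (10) equals a round of one full-width client. Every stable fixed point of that round has efficiency 1.

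*Proof.* The matrices $X_n$ and $\bar U_n$ are column submatrices of $X=(1-\gamma)VU+\gamma W$ and $\bar U=V^+X$. Also $\bar V_n\bar U_n\bar U_n^\top=X_n\bar U_n^\top$. Every column occurs equally often, so (10) gives $V'=X\bar U^+$.

By Lemma 1 with $K=1$, the basis of a fixed point spans an invariant subspace of $WW^\top$ with positive eigenvalues. Tilt an included eigenvector of eigenvalue $\lambda$ toward an excluded one of eigenvalue $\lambda'$, with slope $t$. The potential changes by $\log\frac{1+t^2\lambda'/\lambda}{1+t^2}$. Stability forces $\lambda'\le\lambda$, so the subspace is optimal. ∎

## VI. Performance Evaluation

We evaluate the example of Theorem 2 with $K=P^2/p^2$ and $\varepsilon\to0$. The values below come from the Gauss–Legendre nodes, and no simulation is involved.

For an $L$-smooth loss, gradient bound $G$, noise variance $\sigma^2$ and $\eta\tau\le1/(6L)$, Theorem 1 of [1] bounds the long-run average of $\|\nabla F\|^2$ by
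$$6L^2\bar\alpha+\tfrac13L\eta\tau(G^2+18\sigma^2).$$
Here $\bar\alpha$ is the average squared norm of the omitted coefficient blocks. At either of our fixed points, with an orthonormal basis, $L=1$, $\bar\alpha=(1-\theta)y_K$ and $\|\nabla F\|^2=1-y_K$.

**Table I.** The fixed points of Theorem 2.

| Width $p/P$ | Coverage $\theta$ | Efficiency $y_K$ | Squared gradient norm | Floor $6\bar\alpha$ in [1] |
|---|---|---|---|---|
| 1/2 | 25% | 21.13% | 0.789 | 0.951 |
| 1/4 | 6.25% | 1.99% | 0.980 | 0.112 |
| 1/6 | 2.78% | 0.42% | 0.996 | 0.025 |
| 1/8 | 1.56% | 0.14% | 0.999 | 0.008 |

To meet the bounded-gradient assumption of [1], continue $F$ linearly in $\|X-W\|$ beyond radius 2. This gives $G=2$ and does not change a run started at a fixed point. With exact gradients, the second term of the bound is at most $2/9$. At quarter width the bound is therefore below $0.34$, while the actual value is $0.98$. The example does not concern the empirical results of [1] on deep networks.

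## VII. Related Work

Convergence bounds for sub-model training contain a residual caused by masking [5], [7]. Shulgin and Richtárik [6] characterize such a bias on quadratics. In our setting masking leaves the retained gradients exact, and the whole loss comes from decomposition and averaging.

The mismatch between averaged factors and averaged products is well known in federated low-rank training. FedRot-LoRA [8] reduces an upper bound on it by rotating the factors, and GLoRA [9] aggregates subspaces. The closest negative results that we know are the one-round progress bounds of Peng et al. [10] and an example in which local gradient subspaces cause stalling [11]. LocalPower [12] averages local power iterations, and its analysis assumes similar local matrices. These works do not determine the quality of the best fixed point as a function of coverage. The bias from averaging locally inverted matrices is also studied in distributed optimization [13], and the weighting in (10) is taken from RegMean [14].

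The potential $\Phi$ is a determinant version of the Nash welfare objective in fair PCA [16]. Maximizing a product of inner products is Ball's method for plank problems [17]. Jiang and Polyanskii [18] proved that any $K$ real unit vectors have inner product at least $\sin(\pi/2K)$ in absolute value with some unit vector. Ortega-Moreno [19] reproved this by Ball's approach, through the rank-one case of (1). Theorem 4 follows that idea and serves here to certify tightness.

The extremal example for the plank theorem consists of equally spaced lines. It does not give our lower bounds, because one of its maximizers lies close to any prescribed line. Theorems 1 and 2 must eliminate all such alternatives. Discretizing a logarithmic potential, as in Lemma 3, is a classical technique [21].

## VIII. Conclusion

For a quadratic layer with warm-started decomposition and a repeated balanced assignment, the best stable fixed point of basis averaging has worst-case efficiency $\Theta(\theta^2)$. At a common width $p$, this is $\Theta((p/P)^4)$. The order is the same for all ranks, overlaps and frequencies. With equal frequencies and exact balance, Gram weighting makes the stable fixed points optimal. The exact constant, non-convergent trajectories for $R\ge2$, and general time-varying assignments remain open.
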